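# A Short Proof of the Adaptivity of Geometrized SARAH

Claude

*Autonomous unpublished manuscript*

## Abstract

Horváth, Lei, Richtárik and Jordan showed that Geometrized SARAH, with quadratically or exponentially growing batches, adapts to the target accuracy, the noise level and the Polyak–Łojasiewicz (PL) constant. We give a short, self-contained proof of their two complexity theorems. One telescoping sum handles an epoch. One counting argument gives all the bounds that do not use the PL condition. The other bounds depend only on whether the target is due before or after the batch fills the dataset. The argument also sharpens two bounds for the exponential schedule. One subpolynomial factor in the original statement for that schedule is too small when the batches grow quickly. We prove this by an example and give the correct factor.

## 1 Introduction

Consider the smooth, possibly nonconvex problem
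$$
\min_{x\in\mathbb R^d}\ \{f(x)=\mathbb E f_\xi(x)\}.
$$
Either $\xi$ is uniform on $\{1,\dots,n\}$, or it is available through independent samples, in which case we set $n=\infty$. Let $x^\star$ be a minimizer. Horváth, Lei, Richtárik and Jordan [1] introduced `Geom-SARAH` for this problem. Their main result, Theorems 3 and 4 of [1], says that it attains the best of four complexity bounds while knowing only the smoothness constant. Our subject is the proof of this result. All references to [1] concern its arXiv version.

### 1.1 Recursive gradients and random epochs

The method uses the `SARAH` estimator [2, 3] and the geometric epoch lengths of Lei and Jordan [4, 5]. Following Elibol, Lei and Jordan [6], the analysis in [1] applies an identity for geometric variables separately to the objective and to the estimation error. An additional integrability lemma is needed to justify this.

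The later analysis of `PAGE` [7] combines these two quantities in one potential; see [8, 9] for brief accounts. It is the simplest treatment of recursive gradients that we know, and we borrow its potential. However, it uses a fixed large batch, either full or tuned to the accuracy and the variance, so it does not give the theorems of [1].

### 1.2 The difficulty of many regimes

Most of the proof in [1] comes after the one-epoch estimate, and the `PAGE` argument does not shorten that part. A Lyapunov function is propagated across epochs, three horizons are derived for each schedule, and their costs are compared through nested case distinctions. We know of no later simplification of these steps.

**Table 1.** Ingredients of the two proofs.

| Step | In [1] | Here |
|---|---|---|
| One epoch | Lemmas 1 and 6–8 | One telescoping sum |
| Many epochs | Lemmas 9–12 and Theorem 13 | Direct consequences of one inequality |
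| Cost without PL | One argument per schedule, including estimates of the roots of a transcendental equation | One counting argument for both schedules |
| Cost with PL | Cases nested up to three levels | The same two cases for both schedules |

### 1.3 Contributions

We prove both theorems without using any lemma of [1]. There are three simplifications.

1. Under geometric weights the `PAGE` potential telescopes with a remainder of the right sign. Neither the geometrization identity nor its integrability lemma is needed.
2. The output window contains a fraction at least $\delta/2$ of the epochs, and these are the longest. This bounds the cost directly by the weight of the window, so we never solve for the horizon.
3. Under the PL condition, we compute a horizon as if the dataset were infinite. If it comes before the first full batch, it is valid. Otherwise the full-batch bound implies both PL bounds.

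The two PL horizons are essentially those of [1]. We derive the first by iterating on the squared gradient norm, as in [3], with the usual induction for growing batches (see [10]).

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $\wedge$ for minimum, $\vee$ for maximum and $I(\cdot)$ for an indicator. Let $\Delta_f=f(\tilde x_0)-f(x^\star)$, where $\tilde x_0$ is the initial point. As in [1], logarithms and complexity bounds are truncated below at one. Thus $\log x=1\vee\ln x$ and $\log_\alpha x=(\log x)/\ln\alpha$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For the exponential schedule these constants may depend on its growth factor $\alpha$, but never on $\delta$.

Stochastic gradients are unbiased, and the following hold for all $x,y$.

**Assumption 1.** $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.** $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

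**Assumption 3.** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^\star))$, where $\mu\ge0$.

Assumption 1 is displayed in [1] without the squares, but the proof there uses the standard form above (see its Lemma 7). By Jensen's inequality $f$ is $L$-smooth. We take $\mu\le L$, which is automatic unless $f$ is constant. Bounds containing $1/\mu$ are infinite when $\mu=0$.

### 2.2 Geometric distribution

A geometric variable $N$ with mean $M$ has the law
$$
\operatorname{Prob}(N=k)=\frac{\gamma^k}{M+1},\qquad \gamma=\frac M{M+1},\qquad k=0,1,\dots
$$

## 3 Algorithm

Fix $\delta\in(0,1]$ and put $U=U(T)=\lceil(1+\delta)T\rceil\le 2T$. Each batch is drawn afresh, without replacement if $n<\infty$. We write $\nabla f_{\mathcal I}$ for the average gradient over a batch $\mathcal I$.

> **Algorithm 1** (`Geom-SARAH` [1]). For $j=1,\dots,U$:
>
> 1. Set $x_0=\tilde x_{j-1}$ and $v_0=\nabla f_{\mathcal B}(x_0)$, where $|\mathcal B|=B_j$.
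> 2. Draw an independent geometric variable $N_j$ with mean $m_j/b_j$.
> 3. For $k=0,\dots,N_j-1$, draw a batch $\mathcal I$ of size $b_j$ and set
> $$x_{k+1}=x_k-\eta_jv_k,\qquad v_{k+1}=v_k+\nabla f_{\mathcal I}(x_{k+1})-\nabla f_{\mathcal I}(x_k).$$
> 4. Set $\tilde x_j=x_{N_j}$.
>
> Return $\tilde x_{\mathcal R}$, where $\mathcal R\in\{T,\dots,U\}$ is drawn independently with $\operatorname{Prob}(\mathcal R=j)\propto\eta_jm_j/b_j$.

These are the output weights analyzed in [1, Theorem 13]. The pseudocode of [1] displays $\eta_jm_j$ instead. Appendix B covers that variant for the usual choices of $b_j$.

The expected number of stochastic gradient queries is the increasing function
$$
C(T)=\sum_{j=1}^{U(T)}(2m_j+B_j).
$$
Let $T_g(\epsilon)$ be the first horizon from which $\mathbb E\|\nabla f(\tilde x_{\mathcal R})\|^2\le\epsilon^2$ always holds. Define $T_f(\epsilon)$ likewise for $\mathbb E f(\tilde x_{\mathcal R})-f(x^\star)\le\epsilon^2$. The two complexities are
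$$
\mathbb E\,\mathrm{Comp}_g(\epsilon)=C(T_g(\epsilon)),\qquad \mathbb E\,\mathrm{Comp}_f(\epsilon)=C(T_f(\epsilon)).
$$

## 4 Convergence Analysis

We state the estimate for one epoch and then the complexity bounds. The proofs are in Appendix A.

### 4.1 One Epoch Analysis

**Theorem 1** ([1, Theorem 2]). *If $2\eta_jL\le1\wedge(b_j/\sqrt{m_j})$ for all $j$, then*
$$
\mathbb E\|\nabla f(\tilde x_j)\|^2\le\frac{2b_j}{\eta_jm_j}\,\mathbb E\big(f(\tilde x_{j-1})-f(\tilde x_j)\big)+\frac{\sigma^2I(B_j<n)}{B_j},
$$
*and all these expectations are finite.*

### 4.2 Complexity Analysis

Both schedules use
$$
1\le b_j\le\sqrt{m_j},\qquad \eta_j=\frac{b_j}{2L\sqrt{m_j}},\qquad B_j=\lceil m_j\rceil .
$$

**Theorem 2** (`Q-Geom-SARAH`). *Let $m_j=j^2\wedge n$, $\delta=1$ and $\Delta=\Delta_f+(\sigma^2/L)\ln n$. Then*
$$
\begin{aligned}
\mathbb E\,\mathrm{Comp}_g(\epsilon)\lesssim{}&\Big\{\frac{L^3}{\mu^3}+\frac{\sigma^3}{\epsilon^3}+\log^3\frac{\mu\Delta}{\epsilon^2}\Big\}\wedge\Big\{n^{3/2}+\Big(n+\frac{\sqrt nL}\mu\Big)\log\frac{L\Delta}{\sqrt n\epsilon^2}\Big\}\\
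&\wedge\frac{(L\Delta)^{3/2}}{\epsilon^3}\wedge\frac{\sqrt nL\Delta}{\epsilon^2},\\[4pt]
\mathbb E\,\mathrm{Comp}_f(\epsilon)\lesssim{}&\Big\{\frac{L^3}{\mu^3}+\frac{\sigma^3}{\mu^{3/2}\epsilon^3}+\log^3\frac{\Delta}{\epsilon^2}\Big\}\wedge\Big\{n^{3/2}+\Big(n+\frac{\sqrt nL}\mu\Big)\log\frac{\Delta}{\epsilon^2}\Big\}.
\end{aligned}
$$

This is Theorem 3 of [1]. For the exponential schedule, define the subpolynomial function
$$
\psi(x)=\alpha^{2(1+\delta)\sqrt{2\log_\alpha x}}.
$$

**Theorem 3** (`E-Geom-SARAH`). *Let $\alpha>1$, $\delta\in(0,1]$, $m_j=\alpha^{2j}\wedge n$ and $\Delta=\Delta_f+\sigma^2/L$. Then*
$$
\begin{aligned}
\mathbb E\,\mathrm{Comp}_g(\epsilon)\lesssim{}&\Big\{\Big(\frac L\mu\Big)^{2(1+\delta)}\psi\Big(\frac{\mu\Delta}{\epsilon^2}\Big)+\Big(\frac\sigma\epsilon\Big)^{2(1+\delta)}\Big\}\log^2n\\
&\wedge\Big\{n\log\frac L\mu+\Big(n+\frac{\sqrt nL}\mu\Big)\log\frac{L\Delta}{\sqrt n\epsilon^2}\Big\}\wedge\frac{(L\Delta)^2}{\delta\epsilon^4}\wedge\frac{\sqrt nL\Delta}{\delta\epsilon^2},\\[4pt]
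\mathbb E\,\mathrm{Comp}_f(\epsilon)\lesssim{}&\Big\{\Big(\frac L\mu\Big)^{2(1+\delta)}\psi\Big(\frac{\Delta}{\epsilon^2}\Big)+\Big(\frac{\sigma^2}{\mu\epsilon^2}\Big)^{1+\delta}\Big\}\log^2n\\
&\wedge\Big\{n\log\frac L\mu+\Big(n+\frac{\sqrt nL}\mu\Big)\log\frac{\Delta}{\epsilon^2}\Big\}.
\end{aligned}
$$

The third and fourth gradient bounds improve on [1, Theorem 4] by factors of $1/\delta$ and $\log n$, respectively.

### 4.3 The subpolynomial factor

There is one other difference from [1, Theorem 4], which has $\exp\sqrt{2\log_\alpha x}$ in place of $\psi(x)$. If $\alpha^{2(1+\delta)}\le e$, then $\psi$ is no larger, and Theorem 3 implies the printed statement. For all other $\alpha$ and $\delta$, the printed statement is false.

**Proposition 4.** *Let $0<\epsilon\le1/2$, $q=\sqrt{2\log_\alpha\epsilon^{-2}}$ and $n=\lceil\alpha^{4q}\rceil$. Take $f_i(x)=x^2/2$ on $\mathbb R$ for all $i$, with $\tilde x_0=1$ and $b_j=\lfloor\sqrt{m_j}\rfloor$. Then both complexities of `E-Geom-SARAH` are $\gtrsim\alpha^{2(1+\delta)q}=\psi(\epsilon^{-2})$.*

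The assumptions hold here with $L=\mu=1$ and $\sigma=\epsilon$, so the printed bound would be $O(q^2e^q)$. This fails as $\epsilon\to0$ whenever $\alpha^{2(1+\delta)}>e$. The same comparison shows that the constant in the exponent of $\psi$ cannot be reduced.

The horizon computed in [1] also leads to $\psi$. The correction does not affect the rates quoted there up to subpolynomial factors.

## 5 Conclusion

The adaptivity of `Geom-SARAH` follows from one scalar inequality, (1) below. Summing it gives the bounds for general nonconvex functions, and iterating it gives the PL bounds. The two schedules share the whole argument until the final substitution of their growth rates.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

The average of a batch of size $b$ has at most $1/b$ times the variance of one draw. Indeed, distinct draws are either independent or, without replacement, have covariance $-1/(n-1)$ times that variance. A full batch is exact.

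Condition on the past of epoch $j$, drop the index $j$, and put $M=m/b$. Continue the inner recursion for all $k$, independently of $N$. For each fixed $k$, Assumptions 1 and 2 make $x_k$ and $v_k$ square integrable, so $f(x_k)$ is integrable.

Let $e_k=v_k-\nabla f(x_k)$. Smoothness and the identity $2\langle\nabla f(x_k),v_k\rangle=\|\nabla f(x_k)\|^2+\|v_k\|^2-\|e_k\|^2$ give
$$
\frac2\eta\big(f(x_{k+1})-f(x_k)\big)\le\|e_k\|^2-\|\nabla f(x_k)\|^2-(1-\eta L)\|v_k\|^2 .
$$
The increment $e_{k+1}-e_k$ is a conditionally centered batch average. Hence Assumption 1 gives
$$
M\,\mathbb E\big(\|e_{k+1}\|^2-\|e_k\|^2\big)\le\frac{M\eta^2L^2}{b}\,\mathbb E\|v_k\|^2\le\frac14\,\mathbb E\|v_k\|^2 .
$$
Define
$$
h(x)=\frac2{\eta M}\big(f(x)-f(x^\star)\big),\qquad V_k=\mathbb E\big[h(x_k)+\|e_k\|^2\big]\ge0 .
$$
Since $1-\eta L\ge1/2$, adding the two inequalities gives $M(V_{k+1}-V_k)\le\mathbb E\|e_k\|^2-\mathbb E\|\nabla f(x_k)\|^2$. Equivalently,
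$$
\mathbb E\big[h(x_k)+\|\nabla f(x_k)\|^2\big]\le(M+1)V_k-MV_{k+1}.
$$
Multiply by $\operatorname{Prob}(N=k)$. The right side becomes $\gamma^kV_k-\gamma^{k+1}V_{k+1}$, so every partial sum is at most $V_0$. The terms on the left are nonnegative, and therefore
$$
\mathbb E\big[h(x_N)+\|\nabla f(x_N)\|^2\big]\le V_0\le h(x_0)+\frac{\sigma^2I(B<n)}B .
$$
Averaging over the past gives finiteness, by induction on $j$, and the stated inequality. ∎

### A.2 Preparation for Complexity Analysis

We call the two schedules Q and E. Set $(r_j,\rho)=(j,2)$ for Q and $(r_j,\rho)=(\alpha^j,\alpha)$ for E. Put
$$
s_j=\sqrt{m_j}=r_j\wedge\sqrt n,\qquad J=\min\{j\ge1:r_j\ge\sqrt n\}.
$$
Both $r_j$ and $s_j$ are nondecreasing and grow by a factor of at most $\rho$ per step. Epoch $j$ has expected cost at most $4s_j^2$. Write
$$
F_j=4L\,\mathbb E\big(f(\tilde x_j)-f(x^\star)\big),\qquad G_j=\mathbb E\|\nabla f(\tilde x_j)\|^2 .
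$$
Theorem 1 yields
$$
F_j+s_jG_j\le F_{j-1}+\frac{\sigma^2I(j<J)}{r_j}.\tag{1}
$$
The sum $\sum_{j<J}1/r_j$ is at most $2\ln n$ for Q and at most $1/(\alpha-1)$ for E. Let $D=4L\Delta$ for Q and $D=(4\vee\frac1{\alpha-1})L\Delta$ for E. Summing (1) gives
$$
F_j+\sum_{i=1}^js_iG_i\le D\qquad(j\ge0).\tag{2}
$$

The first lemma proves the last two gradient bounds of both theorems.

**Lemma 5.** *Let $Y=D/\epsilon^2$. Then $\mathbb E\,\mathrm{Comp}_g(\epsilon)\lesssim1+Y(\sqrt Y\wedge\sqrt n)$ for Q, and $\mathbb E\,\mathrm{Comp}_g(\epsilon)\lesssim1+Y(Y\wedge\sqrt n)/\delta$ for E.*

*Proof.* Let $S(T)=\sum_{j=T}^{U}s_j$. On the window, $\operatorname{Prob}(\mathcal R=j)=s_j/S(T)$, so (2) gives
$$
\mathbb E\|\nabla f(\tilde x_{\mathcal R})\|^2\le D/S(T).
$$
Increasing $T$ by one removes the first term of $S(T)$ and appends one or two terms. Thus $S(T)\le S(T+1)\le(1+\rho+\rho^2)S(T)$. Also $S(T)\ge\delta T\to\infty$.

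Take the first $T$ with $S(T)\ge Y$, so that $T_g(\epsilon)\le T$. If $T=1$, the cost is $O(1)$. Otherwise $S(T)\lesssim Y$. The window contains at least $\delta U/2$ of the numbers $s_1,\dots,s_U$, and they are the largest. Hence
$$
C(T)\le4s_U\sum_{j=1}^Us_j\le\frac{8s_US(T)}\delta\lesssim\frac{s_UY}\delta .
$$
Finally, $s_U\le\sqrt n$ and $s_U\le S(T)\lesssim Y$. For Q we also have $s_U^2\le4Ts_T\le4S(T)\lesssim Y$. ∎

For the remaining bounds we may assume $\mu>0$ and $n<\infty$, since otherwise they are infinite. Put $\kappa=2L/\mu\ge2$. Assumption 3 gives $F_j\le\kappa G_j$. We treat two goals together:
$$
\text{(g)}\quad G_j\le\epsilon^2,\qquad\qquad\text{(f)}\quad F_j\le\kappa\epsilon^2 .
$$
Goal (g) implies goal (f), which says that $\mathbb Ef(\tilde x_j)-f(x^\star)\le\epsilon^2/(2\mu)$. Let $\mathcal C$ denote $\mathbb E\,\mathrm{Comp}_g(\epsilon)$ for (g) and $\mathbb E\,\mathrm{Comp}_f(\epsilon/\sqrt{2\mu})$ for (f). If the goal holds for all $j\ge T$, then $\mathcal C\le C(T)$. The stated function-value bounds are obtained by replacing $\epsilon^2$ with $2\mu\epsilon^2$ at the end.

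Define
$$
\ell=\log\frac D{\kappa\epsilon^2},\qquad
\ell'=\begin{cases}\log\dfrac D{\sqrt n\epsilon^2}&\text{for (g)},\\[6pt] \ell&\text{for (f)},\end{cases}
\qquad W=(n+\sqrt n\kappa)\ell' .
$$
From $\log(xy)\le\log x+\ln(1\vee y)$ we get $\ell\le\ell'+\ln\sqrt n$ and $\ell'\le(1+\kappa/\sqrt n)\ell$. Thus, for either goal,
$$
e^\ell\le\sqrt n\,e^{\ell'},\qquad W\le(\sqrt n+\kappa)^2\ell .\tag{3}
$$

**Lemma 6.** *Let $t$ be the first index with $r_t\ge2\rho^2\kappa$. Let $K\ge1$ be an integer with $\prod_{i=t}^{t+K}(\kappa/r_i)\le e^{-\ell}/2$. Let $\tau$ be the first index with $\tau\ge t+K$ and $r_\tau\ge2\sigma/\epsilon$.*

*(a) If $\tau<J$, then $\mathcal C\le C(\tau)$.*

*(b) In every case, $\mathcal C\lesssim nJ+W$.*

*Proof.* (a) Divide (1) by $s_j$, and use $F_{j-1}\le\kappa G_{j-1}$ and $s_j=r_j$ for $j<J$. This gives
$$
G_j\le\frac\kappa{s_j}G_{j-1}+\frac{\sigma^2}{r_j^2}.
$$
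Since $t<J$, we have $\kappa/s_j\le1/(2\rho^2)$ for all $j\ge t$. It follows by induction that
$$
G_j\le\frac D\kappa\prod_{i=t}^j\frac\kappa{s_i}+\frac{2\sigma^2}{r_j^2}\qquad(j\ge t).
$$
The base case is $G_t\le D/s_t$, from (2), and the step uses $r_j\le\rho r_{j-1}$. Every factor in the product is at most one, and $s_i=r_i$ for $i\le t+K$. So both terms are at most $\epsilon^2/2$ once $j\ge\tau$, and both goals hold.

(b) For $j\ge J$, inequality (1) gives $(1+\sqrt n/\kappa)F_j\le F_j+\sqrt nG_j\le F_{j-1}$. Since $F_{J-1}\le D$,
$$
F_j+\sqrt nG_j\le D\Big(1+\frac{\sqrt n}\kappa\Big)^{-(j-J)}\le D\exp\Big(-\frac{j-J}{1+\kappa/\sqrt n}\Big).
$$
For $j\ge J+W/n$, the right side is at most $De^{-\ell'}$, which gives the goal. Now use $C(T)\le8nT$. ∎

### A.3 Complexity Analysis: Proof of Theorem 2

Here $t=\lceil8\kappa\rceil$, and we may take $K=\lceil\ell\rceil$. Then $\tau\asymp\kappa+\ell+\sigma/\epsilon$ and $J=\lceil\sqrt n\rceil$. After Lemma 5, it remains to prove
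$$
\mathcal C\lesssim\tau^3\wedge(n^{3/2}+W).
$$

- If $\tau<J$, Lemma 6(a) gives $\mathcal C\lesssim\tau^3\le n^{3/2}$.
- If $\tau\ge J$, Lemma 6(b) gives $\mathcal C\lesssim n^{3/2}+W$. This is $O(\tau^3)$ by (3), because $\sqrt n$, $\kappa$ and $\ell$ are all at most $\tau$. ∎

### A.4 Complexity Analysis: Proof of Theorem 3

Here $\alpha^t\asymp\kappa$ and $\kappa/r_{t+i}\le\alpha^{-i}/2$. The product in Lemma 6 is therefore at most $\alpha^{-K^2/2}/2$, and we may take $K=\lceil\sqrt{2\ell/\ln\alpha}\,\rceil$. Then
$$
\alpha^\tau\asymp\kappa\alpha^K+\sigma/\epsilon,\qquad \alpha^{2(1+\delta)K}\lesssim\psi(\mu\Delta/\epsilon^2),\qquad J\lesssim\log n .
$$
After Lemma 5, it remains to prove
$$
\mathcal C\lesssim J^2\alpha^{2(1+\delta)\tau}\wedge(n\log\kappa+W).\tag{4}
$$
The inequality $\sqrt{2y}\le1+y/2$ gives $\alpha^{2K}\lesssim e^\ell$. Also $\sigma^2/\epsilon^2\le D/\epsilon^2\le\kappa e^\ell$. By (3), it follows that $\alpha^{2\tau}\lesssim\kappa^2e^\ell\le\kappa^2\alpha^Je^{\ell'}$. Taking logarithms and using $n\ell'\le W$, we obtain
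$$
n(2\tau-J+1)\lesssim n\log\kappa+W.\tag{5}
$$

- If $\tau<J$, Lemma 6(a) gives $\mathcal C\le C(\tau)\lesssim\alpha^{2(1+\delta)\tau}$, which implies the first bound in (4). The epochs before $J$ cost $O(n)$ in total. There are at most $(2\tau-J+1)\vee0$ other epochs, each costing $O(n)$. So (5) gives the second bound.

- If $\tau\ge J$, Lemma 6(b) gives $\mathcal C\lesssim nJ+W$. Since $J\le2\tau-J$, (5) gives the second bound. For the first, note that $\kappa K\lesssim\kappa\alpha^K\lesssim\alpha^\tau$ and
$$
\sqrt nK\le\alpha^J\tau\le J\alpha^J(1+\tau-J)\lesssim J\alpha^\tau .
$$
As $\ell\lesssim K^2$ and $n\le\alpha^{2\tau}$, (3) yields $nJ+W\lesssim J^2\alpha^{2\tau}$. ∎

### A.5 Proof of Proposition 4

The output equals $1$ if $N_1=\dots=N_T=0$ and $\mathcal R=T$. These events are independent. Since $b_i\ge s_i/2$ and $U\le2T$,
$$
\operatorname{Prob}(N_i=0)=\frac1{1+m_i/b_i}\ge\frac1{3\alpha^i},\qquad \operatorname{Prob}(\mathcal R=T)\ge\frac{\alpha^{-2T}}{2(T+1)} .
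$$
The second estimate holds for either choice of output weights in Section 3. Hence $\mathbb E\,\tilde x_{\mathcal R}^2/2\ge\alpha^{-(T+c)^2/2}$ for some $c>0$ depending only on $\alpha$.

Either accuracy criterion requires $\mathbb E\,\tilde x_{\mathcal R}^2/2\le\epsilon^2=\alpha^{-q^2/2}$, and so forces $T\ge q-c$. Therefore
$$
C(T)\ge m_U\ge\alpha^{2(1+\delta)(q-c)}\wedge n\gtrsim\alpha^{2(1+\delta)q}.\qquad∎
$$

## B Miscellaneous

Suppose the output weights are $\eta_jm_j\propto b_js_j$, as in the pseudocode of [1]. The PL bounds are unchanged, because Lemma 6 controls every iterate in the window.

Lemma 5 also holds if $b_j\asymp b\,s_j^\theta$ for some $b>0$ and $\theta\in[0,1]$. This includes constant mini-batches and $b_j=\lfloor\sqrt{m_j}\rfloor$.

To see this, consider the indices in the window with $s_j\ge s_U/2$. They carry a constant fraction of $S(T)$: for Q they form the whole window, and for E the other terms form a geometric sum of size $O(s_U)$. At these indices $b_j\gtrsim\max_{T\le i\le U}b_i$. Thus
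$$
\sum_{i=T}^Ub_is_i\gtrsim S(T)\max_{T\le i\le U}b_i,
$$
and so $\operatorname{Prob}(\mathcal R=j)\lesssim s_j/S(T)$ throughout the window. The proof of Lemma 5 then applies with $Y$ multiplied by a constant.
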